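# Optimal Matrix-Free Two-to-$q$ and $p$-to-Two Norms Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral and two-to-infinity norms of a $d\times n$ matrix can be estimated within a constant factor from logarithmically many matrix-vector products. We study what this budget achieves for the norms between them. We propose a power method that applies a fresh random Hadamard mask at each step. For even $q$, it estimates the $2\to q$ norm within $O(n^{1/4-1/(2q)})$ from $O(q\log d)$ products. This matches the polynomial-time ratio of Hopkins and Tiegel, in nearly linear time. We prove, without complexity assumptions, that no adaptive algorithm with subpolynomially many products has a better exponent. We also find the optimal exponent for every $2<q<4$, and locate it within $1/(4q^2)$ for all remaining $q$. As an application, the optimal matrix-free ratio for the value of sparse PCA is $d^{2/5+o(1)}$.

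## 1 Introduction

Many matrices, such as Jacobians of neural networks, are available only through products $Ax$ and $A^\top y$. Each product is expensive, so a norm estimator can afford only a few. Tsyganov et al. (2025) showed how to use such products to estimate $\|A\|_{2\to\infty}$. They also showed that the generalized power method (Boyd 1974; Higham 1992) can fail on this problem, and they asked for lower bounds.

The two-to-infinity norm and the spectral norm are the endpoints of the family
$$\|A\|_{2\to q}=\sup_{\|x\|_2=1}\|Ax\|_q,\qquad A\in\mathbb R^{d\times n},\quad 2\le q\le\infty .$$
The intermediate norms arise in Jacobian regularization (Roth et al. 2020), and in small-set expansion, quantum information and robust statistics (Barak et al. 2012; Hopkins and Tiegel 2026). Since $\|A\|_{p\to2}=\|A^\top\|_{2\to q}$ when $1/p+1/q=1$, our results also cover the $p\to2$ norms with $1<p<2$.

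We ask for the best approximation ratio that any estimator with few products can guarantee. For $2<q<\infty$, put
$$\Lambda=\min\{n,d^{2/q}\},\qquad s=2\lfloor q/2\rfloor,\qquad \gamma(q)=\frac{q-2}{4q}+\frac{(q-s)(s+2-q)}{8q}.\tag{1}$$
Our contributions are the following.

- We give an estimator with ratio $12\Lambda^{\gamma(q)}$ that uses $O(q\log d)$ products. For $q=4$ the ratio is $O(\min\{n^{1/8},d^{1/16}\})$.
- If $q$ is even or $q<4$, we show that every algorithm with $m$ products has ratio $\Omega(\Lambda^{\gamma(q)}/\sqrt{m\log\Lambda})$. For the remaining $q$, our upper and lower exponents differ by at most $1/(4q^2)$.
- We show that the optimal exponent for the largest sparse eigenvalue of $AA^\top$ is $2/5$.

Section 2 discusses related work. Section 3 presents the algorithm for even $q$, and Section 4 extends it to all $q$. Section 5 states the lower bounds, and Section 6 treats sparse PCA. The proofs are in the appendices.

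**Notations.** $A_i$ is the $i$-th row of $A$, written as a column vector, and $\odot$ is the Hadamard product. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. We write $(x)_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $q$ or $s$.

An *$m$-product algorithm* makes at most $m$ exact products with $A$ or $A^\top$. It may be randomized and adaptive, and its computation is unlimited. It has *ratio $D$* for a function $f$ if, for every $A$, its output lies in $[f(A),Df(A)]$ with probability at least $2/3$.

## 2 Related Work

With full access to $A$, Steinberg (2005) obtained the ratio $d^{(q-2)/q^2}$ by interpolation. Guth, Maldague and Urschel (2023) improved it to $O(d^{(q-2)/(2q(q-1))})$. The closest work is by Hopkins and Tiegel (2026), who obtain $n^{(q-2)/(4q)}$ for even $q$ in time $O(d^2n^2+dn^3)$. The last two algorithms build a test vector from every row, so they do not run within a small budget of products. They return a vector, whereas we estimate only the value. Hopkins and Tiegel also give sum-of-squares certificates.

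Our analysis uses an operator $\Phi=\mathbb E[M\otimes M]$, where $M$ is a random contraction of the moment tensor of the rows. Its quadratic form on rank-one matrices appears in the proof of Hopkins and Tiegel. Such operators are familiar from tensor PCA (Hopkins, Shi and Steurer 2015) and from products of random matrices (Bellman 1954). Random contractions were used by Khot and Naor (2008), and norm estimation with tensor products of Gaussian vectors was studied by Bujanović and Kressner (2021).

Krishnan, Mohanty and Woodruff (2018) prove lower bounds for non-adaptive linear sketches of operator norms. Tang, Han and Zhang (2026) derive conditional hardness of norm approximation from detection problems. Our lower bounds use the moment-matched hidden directions of Diakonikolas, Kane and Stewart (2017), and the Gaussian conditioning used for adaptive products by Simchowitz, El Alaoui and Recht (2018).

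## 3 Two-to-$q$ Norm Estimation

A natural first attempt is to estimate the two endpoint norms and interpolate:
$$\|A\|_{2\to q}\le\|A\|_{2\to2}^{2/q}\,\|A\|_{2\to\infty}^{1-2/q}.$$

**Example 1 (Loss from Interpolation).** *For a Gaussian matrix with $d=\lfloor n^{q/2}\rfloor$, this bound is too large by a factor of order $n^{(q-2)/(2q)}$.*

*Explanation.* With high probability, $\|A\|_{2\to2}\asymp\sqrt d$ and $\|A\|_{2\to\infty}\asymp\|A\|_{2\to q}\asymp\sqrt n$; see (6) below. The right-hand side is therefore of order $n^{1-1/q}$. ∎

For even $q$, our estimator loses only the square root of this factor, on every matrix.

### 3.1 Row Norm Estimator

We first recall a standard Gaussian counterpart of the diagonal estimator used by Tsyganov et al. Let $g_1,\dots,g_K$ be Gaussian, with $K=\lceil16\log(2d/\delta)\rceil$, and set
$$\omega_i^2=\frac2K\sum_{l=1}^K(Ag_l)_i^2 .\tag{2}$$
A $\chi^2_K$ variable leaves $[K/2,2K]$ with probability at most $2e^{-K/16}$. Hence, with probability at least $1-\delta$, we have $\|A_i\|_2\le\omega_i\le2\|A_i\|_2$ for all $i$.

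### 3.2 The Masked Power Method

The ordinary power method repeatedly applies $B^\top B$. We insert a random diagonal matrix between the two factors. It is built from products with $B$ and is redrawn at every step.

> **Algorithm 1: Masked Power Method**
>
> **Input:** oracles for $B\in\mathbb R^{d\times n}$ and $B^\top$, an even order $t\ge2$, and a number of steps $L$.
>
> 1. Sample a Gaussian vector $x_0\in\mathbb R^n$.
> 2. For $l=1,\dots,L$:
>    - sample fresh Gaussian vectors $g_1,\dots,g_{t-2}\in\mathbb R^n$;
>    - set $\xi=Bg_1\odot\dots\odot Bg_{t-2}$ (all ones if $t=2$);
>    - set $x_l=B^\top(\xi\odot Bx_{l-1})$.
> 3. Return $E_t(B)=4\|x_L\|_2^{1/(tL)}$.

The algorithm uses $tL$ products. Each step applies an independent copy of $M=B^\top\operatorname{diag}(\xi)B$. The second moment of the iterate therefore evolves by the linear map $\Phi(S)=\mathbb E[MSM]$.

Since $\mathbb E\,\xi_i\xi_j=\langle B_i,B_j\rangle^{t-2}$, we have
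$$\langle S',\Phi(S)\rangle=\sum_{i,j}\langle B_i,B_j\rangle^{t-2}\,(B_i^\top S'B_j)(B_i^\top SB_j)\tag{3}$$
for the Frobenius inner product. Thus $\Phi$ is self-adjoint and positive semidefinite. We denote its largest eigenvalue by $\phi_t(B)$.

**Theorem 1 (Growth Rate).** *If $L\ge\log_4(3d/\delta)$, then with probability at least $1-\delta$,*
$$\|B\|_{2\to t}\le E_t(B)\le8\,\phi_t(B)^{1/(2t)}.$$

**Theorem 2 (Even $q$).** *Let $q\ge4$ be even and $L\ge\log_4(3d/\delta)$. With probability at least $1-\delta$,*
$$\|A\|_{2\to q}\le E_q(A)\le8\,\Lambda^{\frac{q-2}{4q}}\,\|A\|_{2\to q}.$$

**Discussion.** The iterates need not converge to a maximizer. The vector $x_L$ is multilinear in the Gaussian inputs. Its second moment is therefore at least the squared length it would have if every input were the unknown maximizer. Only this length is used, so the iteration has no bad fixed point to avoid.

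For an explicit matrix, the cost is $O(q(\operatorname{nnz}(A)+d+n)\log(d/\delta))$ arithmetic operations. When $q=4$ and $d=n^2$, this gives the ratio $O(n^{1/8})$ in time $O(n^3\log n)$, compared with $O(n^6)$ for Hopkins and Tiegel.

## 4 Weighted Algorithm

When $q$ is not even, we combine the two neighbouring even orders. We first use the row norms to rescale $A$, so that the length of a row enters both orders with the power $q$.

> **Algorithm 2: Weighted Masked Power Method**
>
> **Input:** oracles for $A$ and $A^\top$, a real $q>2$, and a failure probability $\delta$.
>
> 1. Set $s=2\lfloor q/2\rfloor$, $\vartheta=(q-s)/2$ and $L=\lceil\log_4(9d/\delta)\rceil$.
> 2. Compute $\omega$ by (2), with failure probability $\delta/3$. Ignore rows with $\omega_i=0$.
> 3. For $t\in\{s,s+2\}$, compute $E_t=E_t(B^{(t)})$, where $B^{(t)}=\operatorname{diag}(\omega_i^{q/t-1})A$.
> 4. Return $E=E_s^{s(1-\vartheta)/q}\,E_{s+2}^{(s+2)\vartheta/q}$.

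**Theorem 3 (All $q$).** *Algorithm 2 uses $O(q\log(2d/\delta))$ products. With probability at least $1-\delta$,*
$$\|A\|_{2\to q}\le E\le12\,\Lambda^{\gamma(q)}\,\|A\|_{2\to q}.$$

For every $q>3$, this exponent is smaller than that of Guth, Maldague and Urschel, even though their algorithm reads the whole matrix.

## 5 Lower Bounds

**Theorem 4 (Optimality).** *For every $q>2$ there is $c_q>0$ with the following property. Suppose that an $m$-product algorithm, $m\ge1$, has ratio $D$ for the $2\to q$ norm of $d\times n$ matrices.*

*(a) If $q$ is even or $q<4$, then*
$$D\ge \frac{c_q\,\Lambda^{\gamma(q)}}{\sqrt{m\log(2\Lambda)}}.$$

*(b) For every other $q$,*
$$D\ge \frac{c_q\,\Lambda^{\gamma_*(q)}}{m\log(2\Lambda)},\qquad \gamma_*(q)=\gamma(q)-\frac{(q-s)(s+2-q)}{4q^2}.$$

**Discussion.** In case (a), the optimal ratio is $\Lambda^{\gamma(q)+o(1)}$ for every budget between $C_q\log d$ and $\Lambda^{o(1)}$. In case (b) the bounds do not meet, but they show that the dependence on even integers in (1) is real. The optimal exponent equals $(q-2)/(4q)$ at each even $q\ge4$, and it exceeds this smooth function at a linear rate on both sides.

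The table lists exponents of $\Lambda$ when $d=n^{q/2}$.

| | $q=3$ | $q=4$ | $q=5$ | $q=6$ |
|---|---|---|---|---|
| Interpolation | 1/6 | 1/4 | 0.3 | 1/3 |
| Guth–Maldague–Urschel (full access) | 1/8 | 1/6 | 0.1875 | 1/5 |
| Hopkins–Tiegel (full access) | – | 1/8 | – | 1/6 |
| Theorem 3 ($O(\log d)$ products) | 1/8 | 1/8 | 0.175 | 1/6 |
| Theorem 4 (lower bound) | 1/8 | 1/8 | 0.165 | 1/6 |

The worst case over $q$ is also determined exactly. In terms of $d$, the exponent is $2\gamma(q)/q$. It equals $\frac1{12}-\frac{(q-3)^2}{3q^2}$ for $q\le4$, and it is at most $5/64$ for $q\ge4$. Thus every $2\to q$ norm can be estimated within $12\,d^{1/12}$, and the case $q=3$ shows that $1/12$ is optimal.

## 6 Sparse PCA Application

The value of sparse PCA with data matrix $A$ is
$$\lambda_k(A)=\max\{y^\top AA^\top y:\ \|y\|_2=1,\ y\text{ has at most }k\text{ nonzero entries}\}.$$
Chan, Papailiopoulos and Rubinstein (2015) obtain the ratio $d^{1/3}$ using every column of $AA^\top$. The spectral and two-to-infinity norms give $O(\min\{d/k,k\})$, which can be as large as $\sqrt d$.

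**Theorem 5 (Sparse PCA).** *For every $k$, there is an algorithm with $O(\log d)$ products and ratio $O(d^{2/5})$ for $\lambda_k$. If $k=n=\lceil d^{3/5}\rceil$, every $m$-product algorithm has ratio $\Omega(d^{2/5}/(m\log^2d))$.*

## 7 Conclusion

The masked power method attains the optimal matrix-free exponent for all even $q$, for all $2<q<4$, and for sparse PCA. We did not close the gap in Theorem 4(b), and we did not determine the optimal ratio for polynomially large budgets. It also remains open whether a vector attaining our ratio can be found with equally few products.

## A Technical Lemmas

**Lemma 6.** *Let $F\ne0$ be a vector-valued multilinear function of independent Gaussian vectors $g_1,\dots,g_K$, and let $Z=\|F\|_2^2/\mathbb E\|F\|_2^2$. Then $\mathbb EZ^{-1/4}\le2^K$.*

*Proof.* Let $Y_j=\mathbb E[\|F\|_2^2\mid g_1,\dots,g_j]$. Given the earlier vectors, $Y_j$ is a positive semidefinite quadratic form in $g_j$ with mean $Y_{j-1}$. Hence $Y_j/Y_{j-1}$ is a convex combination of squares of standard normal variables. By convexity of $x^{-1/4}$, the conditional mean of $(Y_j/Y_{j-1})^{-1/4}$ is at most
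$$\mathbb E|\mathcal N(0,1)|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2 .$$
Since $Z=\prod_jY_j/Y_{j-1}$, the claim follows by successive conditioning. ∎

**Lemma 7.** *Let $q>2$ and $N=\|A\|_{2\to q}>0$.*

*(i) $\left(\sum_i\|A_i\|_2^q\right)^{1/q}\le N\sqrt\Lambda$.*

*(ii) Let $\omega_i\ge\|A_i\|_2$ be positive, let $t\ge2$ be even, and let $B=\operatorname{diag}(\omega_i^{q/t-1})A$. Then*
$$\phi_t(B)\le N^{2q}\left(\|\omega\|_q/N\right)^{q-2+(q-t)_+}.$$

*Proof.* By homogeneity, assume $N=1$. We use the standard tensorization argument for these norms. For any $S\in\mathbb R^{n\times n}$,
$$\sum_{i,j}|A_i^\top SA_j|^q\le\sum_i\|S^\top A_i\|_2^q\le\Big(\sum_{l}\|ASe_l\|_q^2\Big)^{q/2}\le\|S\|_F^q.\tag{4}$$
The middle step is the triangle inequality in $\ell_{q/2}$, and the other two steps use $N=1$. Taking $S=I$ gives $\sum_i\|A_i\|_2^q\le n^{q/2}$. This sum is also at most $d$, because $\|A_i\|_2\le1$. This proves (i).

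For (ii), give the pair $(i,j)$ the mass $\omega_i^q\omega_j^q$, so that the total mass is $\|\omega\|_q^{2q}$. Put $K_S(i,j)=A_i^\top SA_j/(\omega_i\omega_j)$. By (3) and (4),
$$\langle S,\Phi(S)\rangle=\int K_I^{t-2}K_S^2,\qquad\|K_S\|_{L_q}\le\|S\|_F,\qquad\|K_I\|_{L_q}\le\|\omega\|_q .$$

Suppose $t\ge q$. Since $|K_I|\le1$, we have $K_I^{t-2}\le|K_I|^{q-2}$. Hölder's inequality bounds the integral by $\|\omega\|_q^{q-2}\|S\|_F^2$.

Suppose $t<q$. Apply Hölder's inequality to $K_I^{t-2}\cdot K_S^2\cdot1$ with exponents $\frac q{t-2},\frac q2,\frac q{q-t}$. The resulting bound is $\|\omega\|_q^{t-2+2(q-t)}\|S\|_F^2$, as claimed. ∎

**Lemma 8.** *Let $s\ge2$ be even and let $\beta$ be large enough in terms of $s$. There is a symmetric law $\mu_{s,\beta}$ on $[-\beta,\beta]$ that has the moments of $\mathcal N(0,1)$ up to order $s$ and gives mass $\gtrsim\beta^{-s}$ to $\{\pm\beta\}$. Its moment of order $s+2$ is $\lesssim\beta^2$.*

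*Proof.* Take the Gauss–Hermite rule with $s+1$ nodes $z_j$ and weights $p_j>0$. It is symmetric and reproduces the normal moments up to order $s$. Let $\mathcal L_j$ be the Lagrange polynomials of the nodes, which have degree $s$.

Put mass $\pi_0/2$ at each of $\pm\beta$, and mass $p_j-\pi_0(\mathcal L_j(\beta)+\mathcal L_j(-\beta))/2$ at $z_j$. Integrals of polynomials of degree at most $s$ are unchanged. All masses are nonnegative when $\pi_0$ is a small constant times $\beta^{-s}$. The last claim follows from $w^{s+2}\le\beta^2w^s$. ∎

The next lemma is the main tool for the lower bounds. A *run* of an algorithm consists of its coins, queries and answers. Let $P_X$ and $P_Y$ be the projectors onto the spans of the vectors sent to $A$ and to $A^\top$, respectively. For a unit vector $v$ and a set $J$ of rows, we call a run *$(\rho,\tau)$-spread for $(v,J)$* if
$$\|P_Xv\|_2<\rho\qquad\text{and}\qquad\sum_{i\in J}(P_Y)_{ii}\le\tau .$$

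**Lemma 9.** *For every even $s\ge0$ there is $c_s>0$ with the following property. Let $\nu_0,\nu_1$ be symmetric laws with equal moments up to order $s$. Suppose that their second moments are at most $\eta$, and their moments of order $s+2$ are at most $\kappa$. Suppose also that each law is either supported in $[-b,b]$ or normal with variance at most $b^2$.*

*Fix a matrix $H$, a unit vector $v$ and a nonempty set $J$. Under $\mathbb P_a$, $a\in\{0,1\}$, let the input be $H+G+wv^\top$. Here $G$ is Gaussian, and $w$ is independent of $G$, with i.i.d. entries from $\nu_a$ on $J$ and zeros elsewhere. Put $r=\rho\sqrt{\log(3|J|)}$ and assume*
$$br\le c_s,\qquad\tau\eta\le c_s,\qquad|J|\,\kappa^2r^{2s+2}(\tau+r^2)\le c_s.\tag{5}$$
*Then, for every algorithm and every event $\mathcal E$ determined by its run,*
$$\big|\mathbb P_0(\mathcal E\text{ and spread})-\mathbb P_1(\mathcal E\text{ and spread})\big|\le0.01 .$$

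*Proof.* Since $H$ is fixed, we may take $H=0$. By Gram–Schmidt, we may assume that the queries on each side are orthonormal. We stop the run just before any query that would violate the spread condition. This does not change the two probabilities.

*Step 1: noisy observations of $w$ suffice.* Condition on $w$ and on the run so far. The block $(I-P_Y)G(I-P_X)$ is then distributed as the same projection of a fresh Gaussian matrix. Indeed, in suitable orthonormal bases each query reveals one row or column of this block, and the rest is independent of it.

For a new query $x$, the part $P_YAx$ is known from earlier answers. The remaining part is distributed as $(I-P_Y)(\langle v,x\rangle w+g)$, with $g$ a fresh Gaussian vector. Likewise, the unknown part of $A^\top y$ is distributed as $(I-P_X)(\langle w,y\rangle v+g)$.

A simulator that knows $v$ and $J$ can therefore produce the run from observations of two kinds:
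$$\langle v,x\rangle w+g\in\mathbb R^J,\qquad\qquad\langle w,y\rangle+\zeta\in\mathbb R,$$
each with fresh standard normal noise.

*Step 2: one vector replaces all observations of the first kind.* Give the simulator $z=\rho w+g\in\mathbb R^J$. It keeps a reserve $z'=\rho'w+g'$, initially equal to $z$.

On a query $x$, it sets $\alpha=\langle v,x\rangle/\rho'$ and draws a Gaussian vector $g''$. It outputs $\alpha z'+\sqrt{1-\alpha^2}\,g''$ and keeps $\sqrt{1-\alpha^2}\,z'-\alpha g''$. Given $w$ and the earlier outputs, the noises in these two vectors are independent and Gaussian. The output thus has the required law, and $\rho'^2$ decreases by $\langle v,x\rangle^2$. The stopping rule ensures $|\alpha|<1$.

The stopped run is now a function of $z$, of independent coins, and of scalar observations $\langle w,y_l\rangle+\zeta_l$. The adaptively chosen vectors $y_l$ always satisfy $\sum_l\|(y_l)_J\|_2^2\le\tau$.

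*Step 3: the scalar observations can be predicted.* Let $\ell(z)=\mathbb E_0[w\mid z]$. Define $\mathbb Q_a$ in the same way as $\mathbb P_a$, but replace each scalar observation by $\langle\ell(z),y_l\rangle+\zeta_l$. The total variation distance between the runs under $\mathbb Q_0$ and $\mathbb Q_1$ is at most the distance $\Delta$ between the two laws of $z$.

Given $(w,z)$, the chain rule shows that the Kullback–Leibler divergence of $\mathbb Q_a$ from $\mathbb P_a$ is
$$\tfrac12\,\mathbb E_{\mathbb Q_a}\sum_l\langle w-\ell(z),y_l\rangle^2 .$$
Under $\mathbb Q_a$, the $y_l$ are independent of $w$ given $z$. Averaging over $w$ given $z$ therefore bounds the divergence by $\tau V_a(z)/2$, where
$$V_a(z)=\big\|\mathbb E_a[(w-\ell(z))(w-\ell(z))^\top\mid z]\big\|_{2\to2}.$$
By the inequalities of Pinsker and Jensen, the difference in the lemma is at most
$$\Delta+\sum_{a=0,1}\mathbb E_a\min\big\{1,\sqrt{\tau V_a(z)}\big\}.$$

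*Step 4: moment matching.* Choose an absolute constant $C_0$ so that, with $R=C_0\sqrt{\log(3|J|)}$, we have $\mathbb P_a(|z_i|>R)\le10^{-6}/|J|$ whenever $b\rho\le1$. Take $c_s\le1/C_0$, so that $b\rho R\le1$. For both laws and each fixed $j$, this gives $\mathbb E|w_i|^je^{\rho R|w_i|}\lesssim\mathbb E|w_i|^j$.

Fix a coordinate with $|z_i|\le R$, and put
$$\psi(u)=e^{uz_i-u^2/2},\qquad f_a=\int\psi(\rho u)\,d\nu_a(u),\qquad\varphi_a=\int u\,\psi(\rho u)\,d\nu_a(u).$$
Then $f_a$ is the density of $z_i$ relative to $\mathcal N(0,1)$, and $\varphi_a/f_a=\mathbb E_a[w_i\mid z_i]$. Jensen's inequality gives $f_a\ge e^{-\rho^2b^2/2}\ge1/2$. We also have $|\varphi_a|\lesssim b$ and $\mathbb E_a[w_i^2\mid z_i]\lesssim\eta$.

The $j$-th derivative of $\psi$ is $\psi$ times a Hermite polynomial of degree $j$ in $z_i-u$. Hence $|\psi^{(j)}(u)|\lesssim R^je^{R|u|}$. By symmetry, the two laws have equal moments up to order $s+1$. Taylor's theorem now gives
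$$|f_1-f_0|\lesssim\kappa r^{s+2},\qquad|\varphi_1-\varphi_0|\lesssim\kappa r^{s+1}.$$
Since $br\le1$, the two conditional means differ by $\lesssim\kappa r^{s+1}$.

Given $z$, the coordinates of $w$ are independent. So, whenever $\|z\|_\infty\le R$,
$$V_a(z)\lesssim\eta+|J|\kappa^2r^{2s+2}.$$
Subadditivity of the squared Hellinger distance gives
$$\Delta^2\le|J|\,\mathbb E_{z_i\sim\mathcal N(0,1)}\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le O\big(|J|\kappa^2r^{2s+4}\big)+2\cdot10^{-6}.$$
By (5), the bound of Step 3 is below $0.01$ when $c_s$ is small enough. ∎

## B Proofs of the Upper Bounds

We may assume that the matrix is nonzero, and we discard zero rows.

### B.1 Proof of Theorem 1

The vector $x_L=F(g_1,\dots,g_K)$ is multilinear in the $K=1+(t-2)L$ Gaussian vectors drawn by the algorithm. Let $v$ be a unit vector with $\|Bv\|_t=\|B\|_{2\to t}$. Expanding every input in an orthonormal basis that contains $v$ gives
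$$\mathbb E\|x_L\|_2^2\ge\|F(v,\dots,v)\|_2^2=\|M_v^Lv\|_2^2,\qquad M_v=\sum_i\langle B_i,v\rangle^{t-2}B_iB_i^\top .$$
By Jensen's inequality for the spectral measure of $M_v$, this is at least $(v^\top M_vv)^{2L}=\|B\|_{2\to t}^{2tL}$.

Let $P$ be the projector onto the row space of $B$. Since $M=PMP$ and $\|P\|_F^2\le d$,
$$\mathbb E\|x_L\|_2^2=\langle P,\Phi^L(P)\rangle\le d\,\phi_t(B)^L .$$

Let $Z=\|x_L\|_2^2/\mathbb E\|x_L\|_2^2$. Lemma 6 and Markov's inequality give
$$\mathbb P(Z\le16^{-tL})\le2^{K-tL}=2\cdot4^{-L},\qquad\mathbb P(Z\ge2^{tL})\le4^{-L}.$$
So, with probability at least $1-\delta$, we have $1/4\le Z^{1/(2tL)}\le\sqrt2$. Finally, $d^{1/(2tL)}\le\sqrt2$. Combining these bounds proves the theorem. ∎

### B.2 Proof of Theorem 2

Apply Lemma 7 with $t=q$ and $\omega_i=\|A_i\|_2$, so that $B=A$. It gives $\phi_q(A)\le N^{2q}\Lambda^{(q-2)/2}$. The claim follows from Theorem 1. ∎

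### B.3 Proof of Theorem 3

With probability at least $1-\delta$, the row norm estimates are accurate and both calls satisfy Theorem 1. We work on this event.

We have $\|B^{(t)}x\|_t^t=\sum_i\omega_i^q|\langle A_i,x\rangle/\omega_i|^t$ and $q=(1-\vartheta)s+\vartheta(s+2)$. For unit $x$, Hölder's inequality gives
$$\|Ax\|_q^q\le\|B^{(s)}x\|_s^{s(1-\vartheta)}\,\|B^{(s+2)}x\|_{s+2}^{(s+2)\vartheta}\le E^q .$$

In the other direction, $\|\omega\|_q\le2N\sqrt\Lambda$ by Lemma 7(i). Lemma 7(ii) then yields
$$E^{2q}\le8^{2q}\,\phi_s(B^{(s)})^{1-\vartheta}\,\phi_{s+2}(B^{(s+2)})^{\vartheta}\le(8N)^{2q}\,(2\sqrt\Lambda)^{q-2+(1-\vartheta)(q-s)} .$$
The last exponent equals $4q\gamma(q)$, and $\gamma(q)<1/4$. Thus $E\le8\sqrt2\,N\Lambda^{\gamma(q)}$. ∎

### B.4 Proof of the Upper Bound in Theorem 5

Each of $k\|A\|_{2\to\infty}^2$, $\|A\|_{2\to2}^2$ and $\sqrt k\,\|A\|_{2\to4}^2$ is at least $\lambda_k(A)$. We estimate one of them from above, depending on $k$. For the analysis, scale $A$ so that $\lambda_k(A)=1$. Then all rows have norm at most $1$, and $\|A\|_{2\to2}^2\le\lceil d/k\rceil$.

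If $k\le d^{2/5}$, return $k\max_i\omega_i^2\le4k$. If $k\ge d^{3/5}$, return $E_2(A)^2\le64\lceil d/k\rceil$, where we used $\phi_2(A)=\|A\|_{2\to2}^4$.

Otherwise return $\sqrt k\,E_4(A)^2$, and define $q\in[10/3,5]$ by $k^{q/2}=d$. For unit $x$, the $k$ largest entries of $Ax$ in absolute value have Euclidean norm at most $1$. The other entries are at most $k^{-1/2}$ in absolute value. Hence $\|A\|_{2\to q}^q\le1+dk^{-q/2}=2$.

Lemma 7(ii) with all $\omega_i=1$ gives $\phi_4(A)\le4(d/k)\max\{1,d/k^2\}$. By Theorem 1, the output is
$$O\big(\max\{(kd)^{1/4},\,d^{1/2}k^{-1/4}\}\big)=O(d^{2/5}).\qquad∎$$

## C Proofs of the Lower Bounds

We use the Chevet–Gordon inequality (Gordon 1985) in the following form. If $\|\cdot\|_*\le\|\cdot\|_2$ is a norm, $G$ is a Gaussian matrix with $n$ columns, and $g$ is a Gaussian vector, then
$$\mathbb E\sup_{\|x\|_2=1}\|Gx\|_*\le\sqrt n+\mathbb E\|g\|_* .\tag{6}$$

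We also use a reduction to testing. Suppose that random matrices $A$ and $A'$ satisfy $f(A)\le F$ and $f(A')\ge F'$, each with probability at least $0.99$. Suppose further that every event $\mathcal S$ about the output satisfies
$$\mathbb P_{A'}(\mathcal S)\ge\mathbb P_A(\mathcal S)-0.2 .\tag{7}$$
On $A'$, the output is then at most $DF$ with probability at least $0.45$, and at least $F'$ with probability at least $0.65$. These events intersect, so $D\ge F'/F$.

For Theorem 4, we may pad with zeros. So we replace $n$ by $\lfloor\Lambda\rfloor$ and use $d\le n^{q/2}$ rows. Since $D\ge1$, we may assume that $n$ is large. Throughout, $T=m\log(3d)$, and $\varepsilon>0$ is a small constant depending only on $q$.

### C.1 Proof of Theorem 4(a) and of the Lower Bound in Theorem 5

Choose $\eta_0$ and $\beta$ such that $\beta\to\infty$, $d/\beta^2\to\infty$ and
$$\eta_0\le1,\qquad\eta_0\beta^2\le n,\qquad d\,\eta_0^4\beta^4\le n^3.\tag{8}$$
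Let $\eta=\varepsilon\eta_0/T$. Let $v$ be a uniform unit vector, let $G,G'$ be Gaussian, and set
$$A^a=G'(I-\eta vv^\top)^{1/2}+G+w^av^\top,\qquad a\in\{0,1\}.$$
The entries of $w^a/\sqrt\eta$ are i.i.d., with law $\mathcal N(0,1)$ for $a=0$ and law $\mu_{2,\beta}$ for $a=1$.

Given $v$, the rows of $A^0$ are independent $\mathcal N(0,2I)$ vectors. Hence $v$ is independent of the run on $A^0$, and $\mathbb E\|P_Xv\|_2^2\le m/n$. With probability at least $0.99$, this run is spread for $(v,\{1,\dots,d\})$ with $\rho^2=100m/n$ and $\tau=m$.

Apply Lemma 9 conditionally on $(v,G')$, with $s=2$, $b=\sqrt\eta\,\beta$, $\kappa=3\eta^2\beta^2$ and $r^2=100T/n$. By (8),
$$b^2r^2\le100\varepsilon,\qquad\tau\eta\le\varepsilon,\qquad d\kappa^2r^6(\tau+r^2)\lesssim\varepsilon^4 .$$
So (5) holds, and (7) follows with loss $0.02$.

Each entry of $A^1v$ is $w_i^1$ plus independent symmetric noise. Therefore, with probability $1-o(1)$,
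$$\gtrsim d/\beta^2\ \text{ entries of }A^1v\text{ have absolute value at least }\sqrt\eta\,\beta.\tag{9}$$

*The $2\to q$ norm.* Take $d=\lfloor n^{q/2}\rfloor$. By (6) and Markov's inequality, $\|A^0\|_{2\to q}\lesssim\sqrt n$ with probability at least $0.99$. Together with (9), this gives
$$D\gtrsim\sqrt{\eta_0/T}\;\beta^{1-2/q}.$$

- For $2<q<4$, take $\eta_0=1$ and $\beta^2=n^{(6-q)/4}$. Then $D\gtrsim n^{(q-2)(6-q)/(8q)}/\sqrt T$.
- For even $q\ge4$, take $\eta_0=n^{(2-q)/4}$ and $\beta^2=n^{(q+2)/4}$. Then $D\gtrsim n^{(q-2)/(4q)}/\sqrt T$.

Both choices meet the requirements on $\eta_0$ and $\beta$, and in both cases the exponent is $\gamma(q)$.

*Sparse PCA.* Take $k=n=\lceil d^{3/5}\rceil$, $\eta_0=1$ and $\beta^2=d^{2/5}$, which satisfy (8). Apply (6) to the Euclidean norm of the $k$ largest entries. It gives $\lambda_k(A^0)=O(k\log d)$ with probability at least $0.99$. By (9), $\lambda_k(A^1)=\Omega(kd^{2/5}/T)$. Hence $D=\Omega(d^{2/5}/(m\log^2d))$. ∎

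### C.2 Proof of Theorem 4(b)

The instance hides two changes. One block of rows first receives a larger variance in a hidden direction. Its normal law in that direction is then replaced by a law with heavier tails. Set
$$h=\lfloor n^{1-2/q}\rfloor,\qquad k=\lfloor h^{q/2}\rfloor,\qquad d=nk,\qquad\theta=\frac{\varepsilon n}{T\sqrt h},\qquad\beta^2=h^{(s+2-q)/4}.$$
Note that
$$\gamma_*(q)=\Big(1-\frac2q\Big)\Big(\frac14+\frac{(q-s)(s+2-q)}{8q}\Big).$$
In particular $n^{\gamma_*(q)}\lesssim\sqrt h$. The claim is therefore trivial unless $T\le\varepsilon\sqrt h/100$. We assume this, which means $\theta h\ge100n$.

**The three matrices.** Each has the form $G+h^{-1/2}UW$. Here $U$ is block diagonal with blocks $U_1,\dots,U_n\in\mathbb R^{k\times h}$, and $W$ stacks blocks $W_1,\dots,W_n\in\mathbb R^{h\times n}$. Independently draw a uniform index $j$, a uniform unit vector $v\in\mathbb R^n$, and $u\sim\mathcal N(0,\theta I_h)$. Put $e=u/\|u\|_2$.

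- In $A^0$, the matrix $G$ and all blocks are Gaussian.
- $A^1$ is obtained from $A^0$ by adding $uv^\top$ to $W_j$.
- $A^2$ is obtained from $A^1$ by keeping $U_j(I-ee^\top)$ and replacing the Gaussian vector $U_je$ by a vector with i.i.d. entries from $\mu_{s,\beta}$.

Let $J$ be the $j$-th block of $k$ rows, and put $\rho^2=\tau=100m/n$.

**From $A^0$ to $A^1$.** Treating $G$ and $U$ as coins turns the algorithm into an $m$-product algorithm for $W$. Under $A^0$, the pair $(v,j)$ is independent of its run. By Markov's inequality, the run is spread for $v$ and the $j$-th block of $W$ with probability at least $0.98$.

Apply Lemma 9 to $W$, conditionally on $(v,j)$. Use order $0$, the laws $\nu_0=\delta_0$ and $\nu_1=\mathcal N(0,\theta)$, and $b^2=\eta=\kappa=\theta$. Condition (5) holds because
$$\tau,\ r^2\lesssim T/n,\qquad\theta T/n=\varepsilon/\sqrt h .$$
Thus every event determined by the run and by $(v,j)$ satisfies $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-0.03$.

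We return to the queries made to $A$. Let $\mathcal Y$ be the event $\sum_{i\in J}(P_Y)_{ii}\le\tau$, so that $\mathbb P_0(\mathcal Y)\ge0.99$. For any event $\mathcal S$ about the output, we obtain
$$\mathbb P_1(\mathcal S\cap\mathcal Y)\ge\mathbb P_0(\mathcal S)-0.04,\qquad\mathbb P_1(\|P_Xv\|_2\ge\rho)\le0.04.\tag{10}$$

**The direction of the second change.** Write $W_j^\top e+\|u\|_2v=\sigma\tilde v$, with $\sigma>0$ and $\|\tilde v\|_2=1$. The modified block of $W$ equals $(I-ee^\top)W_j+\sigma e\tilde v^\top$.

With probability $1-o(1)$, we have $\|W_j^\top e\|_2^2\le2n$ and $\theta h/2\le\|u\|_2^2\le2\theta h$. Since $\theta h\ge100n$, these bounds imply
$$\langle v,\tilde v\rangle\ge\tfrac12,\qquad\theta/4\le\sigma^2/h\le4\theta.\tag{11}$$

The matrix $A^1$ depends on the pair $(W_j^\top e,v)$ only through $\sigma\tilde v$, and the law of this pair is orthogonally invariant. So, given $\sigma\tilde v$ and the run, $v$ has the same law as its reflection $v'=2\langle v,\tilde v\rangle\tilde v-v$.

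If (11) holds and $\|P_X\tilde v\|_2\ge2\rho$, then $\|P_X(v+v')\|_2\ge2\rho$. In that case at least one of $\|P_Xv\|_2$ and $\|P_Xv'\|_2$ is at least $\rho$. By (10), this has probability at most $0.08$.

Hence, with $\mathbb P_1$-probability at least $\mathbb P_0(\mathcal S)-0.12-o(1)$, the event $\mathcal S$ occurs, (11) holds, and the run is $(2\rho,\tau)$-spread for $(\tilde v,J)$.

**From $A^1$ to $A^2$.** Condition on all parts of the construction except $G$ and $U_je$, and assume (11). Both matrices then have the form $H+G+w\tilde v^\top$, with the same fixed $H$ and with $w=\sigma h^{-1/2}U_je$ on $J$.

Apply Lemma 9 with order $s$ and with $2\rho$ in place of $\rho$. The parameters are $\eta=4\theta$, $b^2=4\theta\beta^2$ and $\kappa\lesssim\theta^{(s+2)/2}\beta^2$. Again $\tau,r^2\lesssim T/n$. Since $\beta^2\le\sqrt h$, both $b^2r^2$ and $\tau\eta$ are $\lesssim\varepsilon$. Moreover,
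$$k\kappa^2r^{2s+2}(\tau+r^2)\lesssim h^{q/2}\beta^4\big(\varepsilon/\sqrt h\big)^{s+2}=\varepsilon^{s+2}.$$
So (5) holds, and $\mathbb P_2(\mathcal S)\ge\mathbb P_0(\mathcal S)-0.13-o(1)$. This proves (7) for $A^0$ and $A^2$.

**The norms.** By (6) and Gaussian concentration, the following bounds hold together with probability at least $0.99$ under $A^0$:
$$\|G\|_{2\to q}\lesssim\sqrt n,\qquad\max_l\|U_l\|_{2\to q}\lesssim\sqrt h,\qquad\sup_{\|x\|_2=1}\Big(\sum_l\|W_lx\|_2^q\Big)^{1/q}\lesssim\sqrt n+n^{1/q}\sqrt h .$$
Since $n^{1/q}\sqrt h\le\sqrt n$, they give $\|A^0\|_{2\to q}\lesssim\sqrt n$.

Given $(W,u,v,j)$, the entries of $A^2\tilde v$ on $J$ are $w_i$ plus independent centered normal noise. We have $k\beta^{-s}\to\infty$. So, with probability $1-o(1)$, a number $\gtrsim k\beta^{-s}$ of these entries have absolute value at least $\sqrt\theta\,\beta/2$. Hence $\|A^2\|_{2\to q}\gtrsim\sqrt{h\theta}\,\beta^{1-s/q}$, and
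$$D\gtrsim\sqrt{h\theta/n}\;\beta^{1-s/q}\gtrsim T^{-1/2}\,h^{\frac14+\frac{(q-s)(s+2-q)}{8q}}\gtrsim\frac{n^{\gamma_*(q)}}{T}.\qquad∎$$
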